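# Orthogonal Inference with Outcome-Adaptive Weights: A Tree-by-Tree Oracle Property for Causal Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal forests are usually grown on scores that contain estimated nuisance functions. The fitted functions carry outcomes from a tree's estimation sample into its splitting sample, so the tree is no longer honest, even after cross-fitting. We show that Neyman orthogonality nevertheless protects the greedy algorithm. With probability tending to one, a balanced CART tree grown on fitted scores makes exactly the same cuts as the tree grown on the true scores, from the root to the leaf containing the reporting point. This gives oracle equivalence and normal confidence intervals for the forest, with either pooled cross-fitting or a deletion-stable full-sample fit. Conditional nuisance rates of order $n^{-1/4}$ suffice. The required accuracy depends on the size of the splitting subsample as well as the local effective sample size, and its exponent cannot be lowered. In particular, nuisance estimates that converge uniformly faster than the forest's standard error can invalidate its intervals.

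## 1. Introduction

A conditional treatment effect is often estimated in two stages. The first stage fits propensity scores and outcome regressions. The second solves an orthogonal estimating equation with weights concentrated near a covariate profile of interest. Juergens (2026) shows that, with nearest-neighbor weights, both stages can use the same observations. Nuisance bias and deletion effects then need only be small relative to $N^{-1/2}$, where $N$ is the local effective sample size. The argument conditions on the covariates, which fixes the weights.

Much applied work uses forests, which choose their weights from the fitted scores themselves. Inference for forests rests on honesty: each tree places its cuts with one subsample and averages outcomes from another. A first stage destroys this separation, because scores in the splitting sample depend on outcomes in the estimation sample through the nuisance fit. Pooling cross-fitted scores has the same effect. The dependence cannot be handled by a Taylor expansion, since one changed cut alters every later node.

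In this paper, we prove that the cuts typically do not change at all. Let $s$ be the size of the splitting subsample. Suppose the nuisance fit is consistent at some polynomial rate, and its second-order bias is polynomially smaller than $s^{-1/2}$. A cross-fitted tree and its oracle counterpart then follow the same path with probability tending to one. The same holds for a full-sample fit whose deletion effects obey the bound imposed on the bias. The result allows exhaustive search over thresholds, any leaf size and an arbitrary bounded signal. We deduce that the feasible and oracle forests are asymptotically equivalent, and that a sandwich standard error gives valid intervals.

We also show that $s^{-1/2}$ cannot be replaced by $N^{-1/2}$. The upper cuts of a tree use about $s$ observations and respond to biases too small to matter in the final equation. Coverage can fail under cross-fitting when the bias exceeds $s^{-1/2}$ by an arbitrarily small power of $n$.

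The main step is an anti-concentration inequality for a whole greedy path. The probability that any cut on the path wins by a normalized margin of at most $\lambda$ is at most $n^{o(1)}\lambda$, up to a negligible term. A direct union bound loses a power of $n$, because each node is selected with the responses that are then used to split it.

**Related literature.** Athey and Imbens (2016) introduce honest causal trees. Wager and Athey (2018) and Athey et al. (2019) prove normality for forests whose scores are fixed functions of single observations. The latter recommend residualizing beforehand, a step that their theorem does not include. Oprescu et al. (2019) and Chen et al. (2024) are closest to our question. They preserve honesty by refitting nuisance functions within the nodes of each splitting sample, and they reserve separate data for the final nuisance fit. Ritzwoller and Syrgkanis (2026) obtain simultaneous intervals for subsampled kernels. To our knowledge, earlier results do not cover one greedy forest grown on pooled fitted scores.

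Oracle comparisons are available for penalized kernel regression (Nie and Wager, 2021), risk minimization (Foster and Syrgkanis, 2023) and linear smoothers (Kennedy, 2023). For forests, van der Laan et al. (2024) observe that the choice of pseudo-outcome also affects tree structure. Our learner conditions follow Chernozhukov et al. (2018), Chen et al. (2022) and Juergens (2026).

Trees are known to be unstable under resampling (Breiman, 1996; Bühlmann and Yu, 2002), and our margin bound concerns smaller perturbations. Its proof borrows the study of winner gaps from smoothed analysis (Beier and Vöcking, 2006; Röglin and Teng, 2009) and the revelation of randomness in rounds from percolation theory. Uniform concentration over leaves follows Wager and Walther (2015). The variance lower bound uses the geometry of Lin and Jeon (2006), as in Wager and Athey (2018).

Sections 2–5 develop the estimator and its theory, Section 6 treats two causal scores, and Section 7 gives the counterexamples. Appendices A–D contain the proofs.

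## 2. Scalar Affine Scores

### 2.1. The conditional equation

An observation $W$ includes reporting covariates $X\in[0,1]^d$, and $x$ is a fixed reporting point. The scalar parameter $\theta_0(u)$ solves
$$
\mathbb E[B(W;\eta_0)\theta_0(u)+b(W;\eta_0)\mid X=u]=0,
$$
where $\eta_0$ collects the nuisance functions. Write $(B_i,b_i)$ for the coefficients of observation $i$ at $\eta_0$, and $(\hat B_i,\hat b_i)$ for their fitted values. The coefficient error and oracle residual are
$$
\Delta_i=(\hat B_i-B_i,\ \hat b_i-b_i),\qquad e_i=B_i\theta_0(X_i)+b_i .
$$
By construction, $\mathbb E[e_i\mid X_i]=0$.

### 2.2. Two treatment-effect scores

Let $W=(V,T,Y)$, where $T$ is binary and the adjustment vector $V$ contains $X$. With propensity $\pi$ and arm-specific regressions $m_0,m_1$, the conditional average treatment effect (CATE) has $B=1$ and $b=-\phi$, where
$$
\phi=m_1(V)-m_0(V)+\frac{T\{Y-m_1(V)\}}{\pi(V)}-\frac{(1-T)\{Y-m_0(V)\}}{1-\pi(V)} .
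$$
With pooled regression $m$, the residualized slope has
$$
B=\{T-\pi(V)\}^2,\qquad b=-\{T-\pi(V)\}\{Y-m(V)\}.
$$
The first score gives a doubly robust forest and the second a locally centered forest.

## 3. Forest Localization

### 3.1. Greedy cuts

A tree uses disjoint index sets $I,J\subset[n]$, each of size $s$, and a seed $\omega$. The seed assigns i.i.d. nonempty sets of candidate coordinates to the positions of a binary tree. Fix a balance parameter $\alpha\in(0,1/3]$ and a minimum leaf size $\ell$. For an array $z$, write $z(Q)=\sum_{i\in Q}z_i$.

Consider a node $R\subset I$ with $m$ points. A subset $L$ is *admissible* if it consists of the $k$ lowest or $k$ highest points in a candidate coordinate, with $\min(k,m-k)\ge\max(\ell,\alpha m)$. The tree chooses an admissible $L$ maximizing
$$
Z_L(B,b)=\sqrt{\frac{m}{k(m-k)}}\left\{b(L)-\frac{B(L)}{B(R)}\,b(R)\right\},\tag{3.1}
$$
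with ties resolved by a fixed order. It cuts at the midpoint between $L$ and $R\setminus L$, in the first candidate coordinate that generates $L$. Splitting stops when $m<2\ell$.

The expression in braces sums the scores over $L$ at the node solution $\theta_R=-b(R)/B(R)$. Since $Z_{R\setminus L}=-Z_L$, this is the gradient rule of Athey et al. (2019) for a scalar score. When $B=1$, it is the CART rule.

A *path* is a sequence of admissible choices from the root to a leaf, each followed to the child whose box contains $x$. Balance limits its length to $O(\log n)$.

### 3.2. Weights and standard errors

A tree weights equally the points of $J$ in the leaf containing $x$. An empty leaf is replaced by its nearest ancestor containing a point of $J$. Forest weights average the tree weights over all $(I,J,\omega)$.

Let $\hat w_j$ be the weights obtained by splitting on $(\hat B,\hat b)$. The estimator and its squared standard error are
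$$
\hat\theta=-\frac{\sum_j\hat w_j\hat b_j}{\hat\Gamma},\qquad
\hat\sigma^2=\frac{\sum_j\hat w_j^2(\hat B_j\hat\theta+\hat b_j)^2}{\hat\Gamma^2},\qquad
\hat\Gamma=\sum_j\hat w_j\hat B_j .\tag{3.2}
$$
The *oracle forest* uses $(B,b)$ both for splitting and in the final equation. Its weights are $w_j$ and its estimate is $\tilde\theta$. Let $\mathcal D$ be the fraction of triples $(I,J,\omega)$ for which the feasible and oracle paths differ.

The local information scale is $N=n\ell/s$, roughly the number of observations in one leaf. Spatial averaging is described by
$$
\theta_w=\frac{\sum_j\hat w_jB_j\theta_0(X_j)}{\sum_j\hat w_jB_j},\qquad
H^2=\sum_j(\hat w_j+w_j)\{\theta_0(X_j)-\theta_0(x)\}^2 .
$$
Throughout, $h_n$ is a deterministic sequence with $H=O_P(h_n)$. Section 6 supplies such a sequence.

## 4. Conditions for Forest Inference

Constants $c,C>0$ do not depend on $n$ and may change between displays. A sequence is *polynomially small* if it is $O(n^{-\gamma})$ for some $\gamma>0$. An event has *overwhelming probability* if its complement has probability $O(n^{-\Lambda})$ for every $\Lambda$.

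### 4.1. Design and oracle noise

**Condition 4.1 (Design).** The observations are i.i.d., $d$ is fixed, and $X$ has a density between $c$ and $1/c$ on $[0,1]^d$. The deterministic tuning sequences satisfy $1\le\ell\le s\le n/2$.

Call a law on $\mathbb R$ *regular* if it has the following properties, with constants $C$ and $C_p$, $p\ge1$.

- Its density is at most $C$, and its $p$th absolute moment is at most $C_p$.
- For each $\sigma\in(0,1)$, the line can be partitioned into intervals of length at most $\sigma$ on which the conditional density is at most $C/\sigma$. Exceptional intervals are allowed if their total mass is at most $C_p\sigma^p$ for every $p$.

Densities bounded above and away from zero on a bounded interval are regular. So are bounded positive densities with all moments and $|f'/f|\le C(1+|y|)$. For these, use a grid of mesh $\sigma$ and note that $\log f$ varies by $O(1)$ on each cell within $|y|\le1/\sigma$. This covers normal, logistic and Laplace errors.

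**Condition 4.2 (Oracle noise).** There is a function of $W$ that determines $X$ and $B(W;\eta_0)$, given which $b(W;\eta_0)$ has a regular law, with uniform constants.

### 4.2. Prediction and deletion

For fixed $\eta$, let $\Delta_\eta(W)=(B,b)(W;\eta)-(B,b)(W;\eta_0)$ and $\bar\Delta_\eta(u)=\mathbb E[\Delta_\eta(W)\mid X=u]$. Learner randomness, including fold labels, is independent of the data and of $(I,J,\omega)$, and is shared across fits.

**Condition 4.3 (Learner).** The true $\eta_0$ and every fit satisfy $c\le B\le1/c$ and $|b|\le F(W)$, where $F\ge1$ and $\sup_u\mathbb E[F^p\mid X=u]\le C_p$ for all $p$. There are deterministic $\rho_n,t_n\in[1/n,1]$ such that, with overwhelming probability, every fit $\eta$ satisfies
$$
\sup_u\mathbb E[\|\Delta_\eta(W)\|^2\mid X=u]\le\rho_n^2,\qquad \sup_u\|\bar\Delta_\eta(u)\|\le t_n .
$$
These expectations hold the fitted function fixed. One of two training schemes is used.

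(a) *Pooled cross-fitting.* The number of folds is fixed, and each observation is scored by a fit trained outside its fold. Set $\delta_n=0$.

(b) *Full-sample fitting.* One fit $\hat\eta$ scores all observations. The bounds above also apply to the fits $\hat\eta^{[-i]}$ and $\hat\eta^{[-i,-j]}$ that omit one or two observations. With overwhelming probability, any two of these fits that differ by one deletion have coefficients within $\delta_nF(w)$ of each other at every $w$, where $\delta_n\le1$.

Orthogonality is what makes $t_n$ second order. We combine the three rates in
$$
\kappa_n=\rho_n^{2/5}+\sqrt{s\vee N}\,(t_n+\delta_n).
$$
Table 1 compares the requirements with those for weights that depend only on covariates.

| Quantity | Nearest-neighbor weights | Greedy forest weights |
|---|---|---|
| Prediction error | $\rho_n$ | $\rho_n$ |
| Mean remainder | $\sqrt N\,t_n$ | $\sqrt{s\vee N}\,t_n$ |
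| Deletion effect | $\sqrt N\,\delta_n$ | $\sqrt{s\vee N}\,\delta_n$ |

*Table 1. Quantities required to vanish in Juergens (2026) and here. The former conditions concern a shrinking window. Ours concern the whole reporting domain and require polynomial decay.*

## 5. Oracle Equivalence and Inference

### 5.1. The margin of a greedy path

Adjacent thresholds have nearly equal criteria, but a perturbation also moves them by nearly equal amounts. We therefore measure each gap relative to the distance $\|L-L'\|=(|L\triangle L'|/m)^{1/2}$. The *margin* of the greedy path is
$$
\mathfrak m=\min_R\ \min_{L'\ne L_R}\frac{Z_{L_R}-Z_{L'}}{\|L_R-L'\|},
$$
where $R$ ranges over the split nodes of the path and $L_R$ is the choice at $R$.

A *box subset* of an index set consists of its points in an axis-parallel box. Call a splitting sample *$c_0$-separated*, for $0<c_0\le\alpha$, if in every box subset with $m\ge\log^2n$ points, admissible sets formed from different coordinates differ in at least $c_0m$ points. Condition 4.1 gives this property with overwhelming probability.

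**Theorem 5.1 (Greedy margins).** *Fix a seed, at most $n$ points that are $c_0$-separated and have no coordinate ties, and coefficients $B_i\in[c,1/c]$. Let the $b_i$ be independent, each equal to an arbitrary constant plus a variable with a regular law. For all $\varepsilon,\Lambda>0$ and $\lambda\ge0$,*
$$
\mathbb P(\mathfrak m\le\lambda)\le C(n^{\varepsilon}\lambda+n^{-\Lambda}).
$$
*The constant depends only on $\varepsilon,\Lambda,d,\alpha,c,c_0$ and the regularity constants.*

No gap in the population criterion is assumed. The bound covers pure noise, smooth signals and discontinuities. It also requires more than a bound on depth: $\log_2n$ bisection steps applied to one uniform response always end within $1/n$ of a tie.

### 5.2. Feasible and oracle forests

**Theorem 5.2 (Tree-by-tree oracle property).** *Under Conditions 4.1–4.3, for every $\varepsilon>0$,*
$$
\mathbb E\,\mathcal D\le Cn^\varepsilon\{\rho_n^{2/5}+\sqrt s\,(t_n+\delta_n)\}.\tag{5.1}
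$$
*If $\kappa_n\le1$, then*
$$
\hat\theta-\tilde\theta=O_P\big(n^\varepsilon\{\kappa_nN^{-1/2}+\kappa_n^{1/2}h_n\}\big).\tag{5.2}
$$

The left side of (5.1) is the probability that one randomly drawn tree departs from its oracle path. When $\kappa_n$ is polynomially small, the two forests differ by a polynomially small fraction of $N^{-1/2}+h_n$. This comparison needs no undersmoothing and allows subsamples proportional to $n$.

**Theorem 5.3 (Pointwise forest inference).** *Suppose Conditions 4.1–4.3 hold and $s/n$, $\kappa_n$ and $h_n$ are polynomially small. Then $\hat\sigma=N^{-1/2}n^{o_P(1)}$ and*
$$
(\hat\theta-\theta_w)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).
$$
*If $\sqrt N\,h_n$ is also polynomially small, the interval $\hat\theta\pm z_{1-\xi/2}\hat\sigma$ covers $\theta_0(x)$ with probability tending to $1-\xi$.*

**Remark 5.1.** Under cross-fitting, (5.2) and Theorem 5.3 need the prediction bounds only with probability tending to one. Replacing any fold fit that violates them by $\eta_0$ changes the estimator with vanishing probability.

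**Remark 5.2.** For discrete outcomes, add the same independent uniform jitter, of any fixed width, to $b_i$ and $\hat b_i$ when splitting. Theorem 5.1 then applies conditionally on the data. The remaining arguments use Condition 4.2 only through $\mathbb E[e_i^2\mid X_i]\ge c$, which can be assumed instead.

## 6. CATE and the Residualized Slope

Consider either score in Section 2.2. Assume Condition 4.1, overlap, and uniformly regular laws for $Y$ given $(V,T)$. Clip fitted propensities away from zero and one, and clip fitted regressions to a fixed interval. Let $r_\pi$ and $r_m$ bound the propensity and regression errors in conditional $L^2$ norm given $X=u$, uniformly in $u$.

Given $(V,T)$, the oracle $b$ is affine in $Y$, with bounded intercept and absolute slope bounded above and below. Condition 4.2 therefore holds. In Condition 4.3 we may take $F=C(1+|Y|)$ and $\rho_n=C(r_\pi+r_m)$. Conditioning on $V$ gives $t_n=Cr_\pi r_m$ for CATE. For the slope it gives
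$$
\bar\Delta_\eta(u)=\mathbb E[(\delta_\pi^2,\,-\delta_\pi\delta_m)\mid X=u],
$$
where $\delta_\pi,\delta_m$ are the nuisance errors, so $t_n=Cr_\pi(r_\pi+r_m)$.

**Corollary 6.1 (Causal forests with fitted nuisance functions).** *In this setting, suppose $\theta_0$ is Hölder continuous and each coordinate is the only candidate at a node with probability at least $c$. There is a $\zeta>0$ for which one may take $h_n=(\ell\log^2n/s)^\zeta$.*

*Let $\ell$ be bounded and $s\asymp n^a$, with $1/(1+2\zeta)<a<1$. If Condition 4.3 holds with $\rho_n$ polynomially small and $t_n+\delta_n=O(n^{-1/2})$, the interval in Theorem 5.3 has limiting coverage $1-\xi$ for $\theta_0(x)$.*

In particular, any cross-fitted learners with $r_\pi,r_m=O(n^{-1/4})$ qualify. For CATE, one nuisance function may converge more slowly if the other compensates.

## 7. Failure at the Local Rate

The next result shows that the factor $\sqrt s$ in Table 1 is a real cost of choosing neighborhoods from fitted scores.

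**Theorem 7.1 (The subsample rate cannot be relaxed).** *Let $d\ge2$. Let $X$ be uniform on $[0,1]^d$, $T$ a fair coin and $Y$ uniform on $[-1,1]$, all independent, with $V=X$. Estimate the CATE $\theta_0=0$ at the center of the cube, with every coordinate a candidate at every node. In each case below there are tuning sequences with $s/n$ polynomially small.*

*(i) For every $\gamma>0$, there are two-fold cross-fitted estimates satisfying Condition 4.3, with $\rho_n+\sqrt N\,t_n$ polynomially small and $\sqrt s\,t_n=O(n^\gamma)$, for which the limiting coverage is below $1-\xi$. This limit tends to zero as $d$ grows.*

*(ii) There is a full-sample fit satisfying Condition 4.3 with $\sqrt N(\rho_n+t_n+\delta_n)\to0$, and with uniform error $o(N^{-1/2})$, for which the limiting coverage is $(1-\xi)^d$.*

In part (ii), every fitted score is within $o(N^{-1/2})$ of its oracle value. The fit would thus be harmless for any covariate-only weights of effective size $N$. It harms the forest by selecting which of $d$ nearly disjoint neighborhoods is reported. These learners are constructed for the purpose. They show what accuracy and stability conditions can guarantee, and are not claimed to describe common software.

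## 8. Conclusion

First-stage estimation breaks the honesty of a forest, but orthogonality can make the breach asymptotically irrelevant. Greedy paths have margins that are almost of constant order, so a small perturbation of the split criteria leaves most trees unchanged along the reporting path. The researcher can then fit the nuisance functions, pool the scores and grow a single forest.

The necessary accuracy is governed by the largest comparison that the algorithm makes. For covariate-only weights this is the final local average. For a forest it can be the root split.

Our results concern balanced trees, scalar scores, fixed reporting dimension and complete averaging over subsamples. Oracle equivalence allows half-sampling, whereas the normal limit requires $s/n$ to vanish polynomially.

## Appendix A. Technical Lemmas

### A.1. Notation and standard bounds

We drop the subscripts on $\rho,t,\delta$. Write $a\lesssim a'$ if $a\le C_\varepsilon n^\varepsilon a'$ for every $\varepsilon>0$. Write $U\prec a$ if $\|U\|_p\lesssim a$ for every fixed $p$. The relation $\prec$ is preserved by products, conditional expectations and maxima over polynomially many uniformly bounded terms. By Hölder's inequality,
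$$
U\prec a\quad\Longrightarrow\quad \mathbb E[|U|1_E]\lesssim a\{\mathbb P(E)+1/n\}.\tag{A.1}
$$
An index set has at most $n^{2d}$ nonempty box subsets.

Besides the inequalities of Bernstein, Hoeffding, Rosenthal and Burkholder, we use two facts.

- **Density bound.** If independent variables $U_i$ have densities at most $M$, then $\sum_ia_iU_i$ has density at most $\sqrt2M/\|a\|_2$ (Rudelson and Vershynin, 2015, Theorem 1.2).
- **Hoeffding decomposition.** A complete $U$-statistic of order $k$ with kernel $f$ has variance at most $(k/n)\mathbb Ef^2$. Its mean squared distance from its Hájek projection is at most $(k/n)^2\mathbb Ef^2$.

### A.2. Counts and weights

Fix $S\subset[n]$ and a function $f$ with values in $[0,1]$. Apply Bernstein's inequality to the boxes of a grid with mesh $1/n$, and bracket all other boxes. With overwhelming probability, every box $A$ satisfies
$$
\Big|\sum_{i\in S}(f1_A)(X_i)-|S|\,\mathbb E(f1_A)(X)\Big|\le\sqrt{|S|P_X(A)}\,\log^{3/4}n+\log^{3/2}n .\tag{A.2}
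$$
In particular, for large $n$, a count and its expectation are within a factor of two whenever either exceeds a fixed multiple of $\log^2n$.

**Lemma A.1 (Tree geometry).** *Under Condition 4.1, the splitting sample is $c_0$-separated with overwhelming probability, for some fixed $c_0$.*

*Consider any path, possibly depending on all the data but not on the index set $J$. Let $A$ be the box used for averaging and $n_A$ its number of estimation points. Let $v$ be the tree weights averaged over $J$. Then $I^c$ is partitioned into $O(\log n)$ box subsets on which $v$ is constant, and*
$$
\max_jv_j\prec1/N,\qquad 1/n_A\prec1/\ell,\qquad P_X(A)\prec\ell/s .
$$

*Proof.* Work on the event (A.2) with $f=1$ and $S=I,J,I^c$. In a box with $m\ge\log^2n$ splitting points, each side of a balanced cut has at least a fixed fraction of the probability, and hence of the volume. Volume fractions multiply for cuts in different coordinates. The box defining $L\setminus L'$ therefore contains at least $c_0m$ points.

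The leaf and the siblings discarded along the path partition the cube into boxes, each with at least $\ell$ splitting points. The tree averages over the last of these boxes that meets $J$. By symmetry in $J$, the weight $v_j$ is constant on the points of $I^c$ in each box.

We always have $v_j\le s/(n-s)\le2\ell/N$ and $n_A\ge1$, which gives the first two bounds when $\ell<\log^2n$. Otherwise each box contains at least $N/8$ points of $I^c$ and $\ell/4$ points of $J$.

Finally, either $A$ is the leaf and has fewer than $2\ell$ splitting points, or its child on the path has no estimation point. In the second case that child, and by balance $A$ itself, has $O(\log^2n)$ splitting points. Now apply (A.2). ∎

### A.3. Sums over boxes

Let $\eta_i$ be the fit that omits observation $i$, namely its fold fit or $\hat\eta^{[-i]}$. Condition 4.3 gives
$$
\|\Delta_i-\Delta_{\eta_i}(W_i)\|\prec\delta+1/n .\tag{A.3}
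$$

**Lemma A.2 (Box sums).** *Uniformly in deterministic $S\subset[n]$, with $Q$ ranging over its nonempty box subsets,*
$$
\max_Q\frac{|e(Q)|}{\sqrt{|Q|}}\prec1,\qquad
\max_Q\frac{\|\Delta(Q)\|}{1+\rho\sqrt{|Q|}+(t+\delta)|Q|}\prec1 .
$$
*The first bound holds for any i.i.d. array with zero mean and uniformly bounded moments given $X$. The weights in Lemma A.1 consequently satisfy*
$$
\Big|\sum_jv_je_j\Big|\prec N^{-1/2},\qquad
\Big\|\sum_jv_j\Delta_j\Big\|\prec N^{-1}+\rho N^{-1/2}+t+\delta .\tag{A.4}
$$

*Proof.* Condition on the reporting covariates and the learner randomness. The sets $Q$ are then fixed. It suffices to bound conditional $L^p$ norms for one $Q$, since the maximum costs a factor $n^{2d/p}$ and $p$ is arbitrary. Rosenthal's inequality gives the first claim.

For the second, let $m=|Q|$, and let $g_i$ be one coordinate of $\Delta_{\eta_i}(W_i)-\bar\Delta_{\eta_i}(X_i)$. Its distance from the corresponding coordinate of $\Delta_i$ is $\prec t+\delta$. Let $\mathbb E_j$ integrate out $W_j$ given $X_j$. Then $\mathbb E_ig_i=0$, and the conditional norm $\bar\rho^2=\max_i\|\mathbb E_ig_i^2\|_p$ satisfies $\bar\rho\prec\rho$.

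Under cross-fitting, the terms in one fold are independent given the other folds. Rosenthal's inequality bounds their sum in $L^p$ by $C_p(\bar\rho\sqrt m+m^{1/p})$, as required.

For full-sample fitting, we adapt the dyadic argument of Bousquet et al. (2020). Comparison with $\hat\eta^{[-i,-j]}$ shows that $\bar\delta=\max_{i\ne j}\|g_i-\mathbb E_jg_i\|_p\prec t+\delta$. Pad $Q$ with zero terms and partition it into nested blocks of size $2^l$. Let $g_i^l$ integrate out the other observations in the level-$l$ block of $i$, so that $g_i^0=g_i$.

The difference $g_i^l-g_i^{l+1}$ is a sum of $2^l$ martingale differences, each of norm at most $\bar\delta$. Burkholder's inequality bounds its norm by $C_p2^{l/2}\bar\delta$. Within a level-$l$ block, these differences are independent and centered given the observations outside the block. Their sum therefore has norm at most $C_p2^l\bar\delta$. Summing over blocks and levels gives $C_pm\bar\delta\log n$. The top-level terms are independent and centered given the observations outside $Q$, so the preceding Rosenthal bound applies to them.

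For (A.4), a box subset with $m$ points and common weight $v$ satisfies $vm\le1$ and $v\sqrt m\le\sqrt v$. Sum over the $O(\log n)$ subsets in Lemma A.1. ∎

### A.4. Differences of split criteria

**Lemma A.3 (Criterion differences).** *Let $L\ne L'$ be admissible at a node $R$ with $m$ points, and put $D=L\triangle L'$. For coefficients in $[c,1/c]$, the following hold.*

*(i) For every array $z$,*
$$
\frac{|Z_L(B,z)-Z_{L'}(B,z)|}{\|L-L'\|}\le C\left\{\frac{|z(L\setminus L')|+|z(L'\setminus L)|}{\sqrt{|D|}}+\frac{|z(L')|+|z(R)|}{\sqrt m}\right\}.
$$
*All four sets on the right are box subsets.*

*(ii) For $i\in D$, the coefficient of $z_i$ in $Z_L-Z_{L'}$ has absolute value at least $c/\sqrt m$.*

*(iii) $Z_L(\hat B,\hat b)-Z_L(B,b)=Z_L(\hat B,z)$, where $z=\hat b-b+\theta_R(\hat B-B)$.*

*(iv) In a $c_0$-separated sample, if $m\ge\log^2n$ and $|D|<c_0m$, then $D$ is a run of consecutive points in the coordinate cut by $L$, adjacent to that cut.*

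*Proof.* Write $Z_L(B,z)=c_L\{z(L)-p_Lz(R)\}$. Balance gives
$$
2/\sqrt m\le c_L\le C/\sqrt m,\qquad |c_L-c_{L'}|\le C|D|m^{-3/2},\qquad |p_L-p_{L'}|\le C|D|/m,
$$
and keeps $p_L$ away from zero and one. Subtraction proves (i). On $L\setminus L'$ the coefficient is $c_L(1-p_L)+c_{L'}p_{L'}$, and the case $L'\setminus L$ is symmetric. This proves (ii).

For (iii), note that $Z_L(\hat B,\hat B)=0$ and $\hat b+\theta_R\hat B=z+(b+\theta_RB)$. The last array sums to zero over $R$, so its criterion is $Z_L(B,b)$ under either set of coefficients.

For (iv), separation rules out different coordinates. A lower set and an upper set in the same coordinate differ in at least $\alpha m\ge c_0m$ points. ∎

## Appendix B. Stability of the Greedy Path

### B.1. Proof of Theorem 5.1

We suppress $B$ and take $n$ large. At a node with given candidate coordinates, define
$$
\mathcal C_\lambda(y)=\{L:\ Z_L(y)\ge Z_{L'}(y)-\lambda\|L-L'\|\text{ for all admissible }L'\}.
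$$
Any two members satisfy $|Z_L-Z_{L'}|\le\lambda\|L-L'\|$. Call a path *$\lambda$-plausible for $y$* if each of its choices belongs to the corresponding $\mathcal C_\lambda(y)$.

If $\mathfrak m\le\lambda$, some node of the greedy path has $|\mathcal C_\lambda(b)|\ge2$. To see this, let $L$ be the greedy choice at a node attaining the margin, and maximize $Z_{L'}+\lambda\|L-L'\|$ over $L'\ne L$. The maximum is at least $Z_L$, and the triangle inequality places the maximizer in $\mathcal C_\lambda(b)$.

Set $\sigma_1=n^{-\varepsilon}$, $\sigma_2=n^{-2\varepsilon}$ and $\lambda_l=\sigma_l\log n$. Let $\mathcal F_l$ reveal the interval containing each noise variable in its partition at scale $\sigma_l$, and let $y^l=\mathbb E[b\mid\mathcal F_l]$. With overwhelming probability no interval is exceptional. Given $\mathcal F_l$, the $b_i$ are then independent, have densities at most $C/\sigma_l$, and lie within $\sigma_l$ of their means. Hoeffding's inequality over all box subsets and Lemma A.3(i) give, with overwhelming probability,
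$$
\mathcal C_\lambda(b)\subset\mathcal C_{\lambda+\lambda_l}(y^l)\subset\mathcal C_{\lambda+2\lambda_l}(b)\tag{B.1}
$$
at every node, for all $\lambda\ge0$ and $l=1,2$.

*Step 1: every node has boundedly many plausible choices.* Fix a box subset $R$ and one of its $2d$ increasing or decreasing coordinate orderings. Let $L_k$ be its first $k$ points. Given an admissible $k_0$ and one side of it, put
$$
M_j=\max\left\{\frac{Z_{L_k}(b)-Z_{L_{k_0}}(b)}{\|L_k-L_{k_0}\|}:\ k\text{ admissible on that side},\ 2^j\le|k-k_0|<2^{j+1}\right\}.
$$
Take scales $j_1<\dots<j_q$, at least three apart, whose blocks are nonempty. We bound the probability that
$$
|M_{j_i}|\le3\lambda_1\qquad\text{for all }i\le q.\tag{B.2}
$$

Consider the right side of $k_0$. Let $G_i$ be the positions in $(k_0+\lfloor2^{j_i-1}\rfloor,\,k_0+2^{j_i}]$, and let $T_i=b(G_i)$. Condition on all responses except those in the $G_i$ and that of the last point of $R$, which belongs to no admissible $L_k$. By the density bound, $(T_1,\dots,T_q,b(R))$ has joint density at most $C^{q+1}\prod_i|G_i|^{-1/2}$.

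With $b(R)$ fixed, $M_{j_i}$ depends only on $T_1,\dots,T_i$. It increases in $T_i$ with slope at least $2^{(1-j_i)/2}\ge|G_i|^{-1/2}$. Thus (B.2) confines $T_i$ to an interval of length $6\lambda_1|G_i|^{1/2}$, given its predecessors. On the overwhelming event that every noise variable is at most $n$ in absolute value, $b(R)$ lies in a fixed interval of length $2n^2$. Integrating over $T_q,\dots,T_1$ and $b(R)$ bounds the probability of (B.2) on this event by $Cn^2(C\lambda_1)^q$. For the left side, reverse the ordering and use $Z_{R\setminus L}=-Z_L$, which only changes the signs of the slopes.

There are at most $Cn^{2d+1}(1+\log_2n)^q$ choices of node, ordering, $k_0$, side and scales. Fix $q$ with $\varepsilon q>2d+4+\Lambda$. With probability $1-O(n^{-\Lambda})$, (B.2) holds for none of them.

We next need a combinatorial fact. Any set of more than $16^{2q}$ integers contains a point $k_0$ and $q$ others, on one side of it, whose dyadic distance scales are at least three apart. Indeed, divide its hull into sixteen equal intervals, retain a most populous one, and repeat $2q$ times. Every retained set has at least two points. Choose $k_0$ in the last set, and take the farthest point from $k_0$ in each set. Successive distances decrease by a factor of at least eight, and $q$ of these points lie on one side.

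If $L_{k_0}$ and these $q$ choices all belonged to $\mathcal C_{3\lambda_1}(b)$, then (B.2) would hold. Hence, with probability $1-O(n^{-\Lambda})$,
$$
|\mathcal C_{3\lambda_1}(b)|\le q_1:=2d\cdot16^{2q}\quad\text{at every node}.\tag{B.3}
$$

*Step 2: few paths are plausible at the finer tolerance.* By (B.1) and (B.3), with probability $1-O(n^{-\Lambda})$ all sets $\mathcal C_{2\lambda_1}(y^1)$ have at most $q_1$ members. Condition on such a realization of $\mathcal F_1$, with no exceptional interval. At most $q_1^{O(\log n)}\le n^{C_1}$ paths are $2\lambda_1$-plausible for $y^1$.

Consider a node on one of them, with $m\ge\log^2n$ points and choice $L$. Call it *contested* if some other $L'\in\mathcal C_{2\lambda_1}(y^1)$ satisfies
$$
|Z_L(b)-Z_{L'}(b)|\le3\lambda_2\|L-L'\|.\tag{B.4}
$$
Fix a path, $q_2$ of its nodes of this size, and a competitor at each. Classify these nodes by the coordinate cut and the side discarded. In the largest of the $2d$ classes, select every $q_3$th node, where $q_3\ge2$ and $(1-\alpha)^{q_3}\le c_0/2$.

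We claim that at each selected node, at least $\alpha|D|$ points of $D=L\triangle L'$ lie outside all later selected nodes. There are three cases.

- If $|D|\ge c_0m$, the next selected node has at most $|D|/2$ points.
- Otherwise $D$ is a run adjacent to the cut, by Lemma A.3(iv). If this run is discarded, it meets no later node.
- If the run is retained, consider the next node $R'$ in the class. The set $D\cap R'$ is an initial segment of $R'$ on the side discarded there. That cut removes at least $\alpha|R'|$ points from this side, and so removes at least $\alpha|D\cap R'|$ points of $D$.

This proves the claim.

Now reveal responses from the deepest selected node outward. At each selected node, the claim and Lemma A.3(ii) leave unrevealed coefficients with Euclidean norm at least $c\|L-L'\|$. The density bound gives (B.4) conditional probability at most $C\lambda_2/\sigma_1$. The probability that some path has $q_2$ contested nodes is therefore at most
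$$
n^{C_1}(Cq_1\log n)^{q_2}\,(Cn^{-\varepsilon}\log n)^{\lfloor q_2/(2dq_3)\rfloor}.
$$
Neither $C_1$ nor $q_3$ depends on $q_2$, so this is $O(n^{-\Lambda})$ for a sufficiently large fixed $q_2$.

By (B.1), $\mathcal C_{3\lambda_2}(b)\subset\mathcal C_{2\lambda_1}(y^1)$. A $3\lambda_2$-plausible path for $b$ can thus branch only at a contested node or at one of its $O(\log\log n)$ nodes with fewer than $\log^2n$ points. With probability $1-O(n^{-\Lambda})$,
$$
\#\{3\lambda_2\text{-plausible paths for }b\}\le q_1^{\,q_2+O(\log\log n)}\le\log^Cn .\tag{B.5}
$$

*Step 3: a union bound over the remaining paths.* By (B.1), (B.3) and (B.5), with probability $1-O(n^{-\Lambda})$ the $2\lambda_2$-plausible paths for $y^2$ contain at most $\log^Cn$ pairs of distinct choices from a common set $\mathcal C_{2\lambda_2}(y^2)$. This list is $\mathcal F_2$-measurable.

For $\lambda\le\lambda_2$, the events $\mathfrak m\le\lambda$ and (B.1) force a listed pair to satisfy $|Z_L(b)-Z_{L'}(b)|\le\lambda\|L-L'\|$. Given $\mathcal F_2$, Lemma A.3(ii) and the density bound limit the probability for each pair to $C\lambda/\sigma_2$. Consequently
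$$
\mathbb P(\mathfrak m\le\lambda)\le Cn^{2\varepsilon}\lambda\log^Cn+Cn^{-\Lambda}.
$$
This is trivial for $\lambda>\lambda_2$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B.2. Observations near a cut

An $L^2$ prediction bound permits a few large errors. We must show that the tree does not place its cuts next to those observations.

Keep the preceding notation and let $r\ge n^{6\varepsilon}$. A point $i$ is *exposed* if it belongs to a node of the greedy path that either has at most $r$ points or is cut within $r$ ranks of $i$. It is *exposable* if it becomes exposed for some replacement of $(B_i,b_i)$ in $[c,1/c]\times[-n^\varepsilon,n^\varepsilon]$. Exposability does not depend on the actual values of $B_i$ and $b_i$.

**Lemma B.1 (Few points are exposable).** *Suppose $\max_i|b_i|\le n^\varepsilon$, no instance of (B.2) occurs, and (B.5) holds. Then at most $r\log^Cn$ points are exposable.*

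*Proof.* Replace the coefficients of $i$. Let $L$ be the modified tree's choice at a node with $m>r$ points. In Lemma A.3(iii), $z$ is supported on $i$ and $|z_i|\le Cn^\varepsilon$. Part (i) and $Cn^\varepsilon r^{-1/2}\le\lambda_2$ show that the original criteria satisfy
$$
Z_L(b)\ge Z_{L'}(b)-\lambda_2\|L-L'\|\quad\text{whenever }i\notin L\triangle L'\text{ or }|L\triangle L'|\ge c_0r .\tag{B.6}
$$
If $i$ is not exposed at this node, Lemma A.3(iv) shows that (B.6) covers every $L'$. Nodes not containing $i$ have unchanged criteria. The first node at which $i$ is exposed therefore lies on a path counted in (B.5). There are at most $\log^Cn$ such nodes.

Each node of size at most $r$ accounts for at most $r$ points. At a larger node, fix an ordering. Consider the $k$ for which $L_k$ satisfies the inequality in (B.6) against all admissible $L_{k'}$ with $|k-k'|\ge r$. If more than $16^{2q}$ of them were mutually $2r$ apart, the combinatorial fact in Step 1 would produce (B.2). They are thus covered by boundedly many intervals of length $4r$. Only $Cr$ points lie within $r$ ranks of these cuts. ∎

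## Appendix C. Proofs of the Inference Results

### C.1. Weighted comparisons

A *reference forest* is grown by the algorithm of Section 3 on coefficients that are a deterministic function of each observation, possibly depending on $n$. The oracle forest is one example. In the two propositions of this appendix, $w$, $\mathcal D$ and $H$ may refer to any reference forest. Its weight $w_j$ depends on $W_j$ only through $X_j$.

**Proposition C.1 (Weighted comparisons).** *Put $p_n=\mathbb E\mathcal D+\rho^{1/2}$. Then $\|\hat w-w\|_1\le2\mathcal D$, $\max_j(\hat w_j+w_j)\prec1/N$, and*
$$
\mathbb E\Big|\sum_j(\hat w_j-w_j)e_j\Big|+\mathbb E\Big\|\sum_j\hat w_j\Delta_j\Big\|\lesssim p_nN^{-1/2}+t+\delta,\qquad
\mathbb E\sum_j\hat w_j\|\Delta_j\|^2\lesssim p_n+\delta^2 .
$$

*Proof.* Equal paths give equal tree weights, which proves the first bound. Lemma A.1 gives the second. Applying (A.1) and (A.4) on the event of disagreement gives
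$$
\mathbb E\Big|\sum_j(\hat w_j-w_j)e_j\Big|+\mathbb E\Big\|\sum_j(\hat w_j-w_j)\Delta_j\Big\|\lesssim p_n(N^{-1/2}+t+\delta).
$$
Condition on $X_j$, the other observations and the learner randomness. This fixes $w_j$ and $\eta_j$, so Condition 4.3 and (A.3) give $\mathbb E\sum_jw_j\|\Delta_j\|^2\lesssim\rho^2+\delta^2$. Replacing $w$ by $\hat w$ adds at most $2\mathcal D\max_j\|\Delta_j\|^2$, whose expectation is $\lesssim p_n$.

Finally, Cauchy–Schwarz and (A.4) give two bounds for $\sum_jw_j\Delta_j$. Together they yield
$$
\mathbb E\Big\|\sum_jw_j\Delta_j\Big\|\lesssim\min(\rho,N^{-1})+\rho N^{-1/2}+t+\delta\lesssim\rho^{1/2}N^{-1/2}+t+\delta .\qquad∎
$$

### C.2. Proof of Theorem 5.2

*Path agreement.* Fix $I$ and the seed, and take $r=n^{6\varepsilon}\rho^{-4/5}$. Conditional on the variables in Condition 4.2, Appendix B applies to the oracle tree whenever the sample is separated. Define
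$$
\Xi=\sum_{i\text{ exposed}}\|\Delta_{\eta_i}(W_i)\|^2 .
$$
With overwhelming probability $\max_i|b_i|\le n^\varepsilon$, and every exposed point is then exposable. Both $\eta_i$ and the exposability of $i$ are fixed given $X_i$, the other observations and the learner randomness. Lemma B.1, with $\Lambda$ large, therefore gives $\mathbb E\Xi\le C\rho^2r\log^Cn$. By Markov's inequality,
$$
\mathbb P(\Xi>\rho^{4/5})\le Cn^{7\varepsilon}\rho^{2/5}.\tag{C.1}
$$

At a node of the oracle path, compare the oracle choice $L$ with any $L'$. Lemma A.3(i) and (iii) bound the change in their normalized gap by four normalized box sums of $z=\hat b-b+\theta_R(\hat B-B)$. Here $\max_R|\theta_R|\prec1$. Each of the four terms falls into one of two cases.

- Its denominator is at least $\sqrt{c_0r}$. Lemma A.2 then shows that it is $\prec r^{-1/2}+\rho+\sqrt s(t+\delta)$.
- Its denominator is smaller. All its points are then exposed, either because $m\le r$ or by Lemma A.3(iv). Cauchy–Schwarz and (A.3) bound it by $\Xi^{1/2}+\sqrt s(t+\delta)$, times a factor that is $\prec1$.

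Put $\lambda_0=\rho^{2/5}+\sqrt s(t+\delta)$. With overwhelming probability, all normalized gaps on the oracle path change by at most $n^\varepsilon(\lambda_0+\Xi^{1/2})$. If $\mathfrak m$ exceeds this amount, induction from the root shows that the paths coincide. Theorem 5.1 at $\lambda=2n^\varepsilon\lambda_0$ and (C.1) prove (5.1), since $\varepsilon$ is arbitrary.

*Estimator comparison.* Let $\Gamma=\sum_jw_jB_j$, and let $\hat S$ and $S$ be the feasible and oracle weighted scores at $\theta_0(x)$. Both $\hat\Gamma$ and $\Gamma$ lie in $[c,1/c]$, and $\theta_0$ is bounded. We have
$$
\hat\theta-\tilde\theta=-\frac{\hat S-S}{\hat\Gamma}+\frac{S(\hat\Gamma-\Gamma)}{\hat\Gamma\Gamma},
$$
$$
\hat S-S=\sum_j\hat w_j\Delta_j\cdot(\theta_0(x),1)+\sum_j(\hat w_j-w_j)e_j+\sum_j(\hat w_j-w_j)B_j\{\theta_0(x)-\theta_0(X_j)\}.
$$
By Proposition C.1 and (5.1), the first two sums are $O_P(n^\varepsilon\kappa_nN^{-1/2})$, and $\hat\Gamma-\Gamma=O_P(n^\varepsilon\kappa_n)$. Cauchy–Schwarz bounds the third sum by $C\mathcal D^{1/2}H$. By (A.4), $S=O_P(n^\varepsilon N^{-1/2}+h_n)$. These bounds prove (5.2). ∎

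### C.3. Proof of Theorem 5.3

**Proposition C.2 (Linear representation).** *Let $K(u)=\mathbb E[w_j\mid X_j=u]$ and $\sigma_n^2=n\mathbb E[K(X_1)^2e_1^2]$. Suppose $s/n+p_n+h_n+\sqrt N(t+\delta)$ is polynomially small. Then $\sigma_n^2=n^{o(1)}/N$, $\hat\Gamma\hat\sigma/\sigma_n\to1$ in probability, and*
$$
\frac{\hat\theta-\theta_w}{\hat\sigma}=-\frac1{\sigma_n}\sum_jK(X_j)e_j+o_P(1).
$$
*The sum on the right satisfies Lyapunov's condition.*

*Proof. Variance scale.* We have $n\mathbb EK(X)=1$ and $K(X)\prec1/N$. Hence $\sigma_n^2\lesssim1/N$ and $n\mathbb EK(X)^4\lesssim N^{-3}$.

A point receiving weight shares a box with $x$. By Lemma A.1, the set
$$
\mathcal U=\Big\{u:\prod_k|u_k-x_k|\le n^\varepsilon\ell/s\Big\}
$$
satisfies $n\mathbb E[K1_{\mathcal U}]\to1$. Its probability is at most $Cn^\varepsilon(\ell/s)\log^{d-1}n$. Cauchy–Schwarz gives $n\mathbb EK^2\ge cn^{-2\varepsilon}/N$. The bounded conditional density in Condition 4.2 implies $\mathbb E[e^2\mid X]\ge c$, so $\sigma_n^2=n^{o(1)}/N$.

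The fourth-moment Lyapunov ratio is consequently $\lesssim1/N$, which vanishes because $N\ge n/s$. The same bound and Chebyshev's inequality give
$$
\sigma_n^{-2}\sum_jK(X_j)^2e_j^2\to1\quad\text{in probability}.\tag{C.2}
$$

*Numerator.* The sum $\sum_jw_je_j$ is a mean-zero $U$-statistic of order $2s$. Its kernel has second moment at most $C\mathbb E[1/n_A]\lesssim1/\ell$. Honesty of the reference forest makes its Hájek projection equal to $\sum_jK(X_j)e_j$. The remainder has second moment $\lesssim(s/n)^2/\ell=(s/n)/N$, which is $o(\sigma_n^2)$.

The definition of $\theta_w$ and Proposition C.1 now give
$$
\hat\Gamma(\theta_w-\hat\theta)=\sum_j\hat w_je_j+\sum_j\hat w_j\Delta_j\cdot(\theta_w,1)=\sum_jK(X_j)e_j+o_P(\sigma_n).
$$

*Denominator.* Given $X_j$, the weight $w_j$ is $s/n$ times a $U$-statistic of order $2s-1$ in the other observations. Its kernel averages the tree weight of $j$ given $j\in J$, which has second moment $\mathbb E[1/n_A]/s$. Therefore
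$$
\mathbb E\sum_j\{w_j-K(X_j)\}^2e_j^2\le C(s/n)^2\,\mathbb E[1/n_A]=o(\sigma_n^2).
$$
Proposition C.1 gives $\mathbb E\sum_j(\hat w_j-w_j)^2e_j^2\lesssim p_n/N$, which is also $o(\sigma_n^2)$. Moreover,
$$
\sum_j\hat w_j^2(\hat B_j\hat\theta+\hat b_j-e_j)^2\le C\max_j\hat w_j\Big[\{\hat\theta-\theta_0(x)\}^2+H^2+(1+\hat\theta^2)\sum_j\hat w_j\|\Delta_j\|^2\Big].
$$
Since $|\theta_w-\theta_0(x)|\le CH$, the bracket is polynomially small in probability. The right side is thus $o_P(\sigma_n^2)$. The triangle inequality and (C.2) show that $\hat\Gamma\hat\sigma/\sigma_n\to1$ in probability. ∎

For the oracle reference forest, (5.1) verifies the hypothesis on $p_n$. The proposition and Lyapunov's theorem give the normal limit in Theorem 5.3. The bound $|\theta_w-\theta_0(x)|\le CH$ gives point coverage. ∎

### C.4. Proof of Corollary 6.1

Let $\beta\in(0,1]$ be the Hölder exponent. On the event (A.2), a balanced cut of a node with at least $\log^2n$ points multiplies the corresponding side length by at most $1-\alpha'$, for a fixed $\alpha'>0$. Put
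$$
k=\Big\lfloor\log\{s/(2\ell+\log^2n)\}\big/\log(1/\alpha)\Big\rfloor .
$$
If $k\le0$, the bound on $H$ is trivial. Otherwise the path reaches depth $k$. With overwhelming probability its node there contains an estimation point, and so contains the averaging box.

Given the data, the fits and $I$, the candidate sets along either path are i.i.d. Each side length at depth $k$ therefore has moment of order $2\beta$ at most $\{1-c+c(1-\alpha')^{2\beta}\}^k$, up to a negligible term. Hence $\mathbb EH^2\le C(\ell\log^2n/s)^{2\zeta}$ for some $\zeta>0$.

Under the stated tuning, $\sqrt N\,h_n=n^{(1-a)/2-a\zeta+o(1)}$ and $(s\vee N)/n$ are polynomially small. Theorem 5.3 applies. ∎

## Appendix D. Proof of Theorem 7.1

Take $s\asymp n^{1-a}$, $\ell\asymp sn^{-\nu}$ and $\epsilon_n=n^{-\tau/2}$, so that $N\asymp n^{1-\nu}$. We require
$$
a,\nu>0,\qquad a+\nu<1,\qquad \frac{1-\nu}2<\tau<\frac{1-a}2-0.45\nu .\tag{D.1}
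$$
Let $g(v)=\operatorname{sign}(v)|v|^{1/4}$. For each coordinate $k$, define $\eta^k$ by
$$
\pi=\tfrac12+\epsilon_n,\qquad m_0=0,\qquad m_1(u)=\epsilon_n\,g(u_k-\tfrac12).
$$
Its signal differs uniformly from the oracle signal by $O(\epsilon_n)$ and has conditional mean $\epsilon_n^2g(u_k-\frac12)/(\frac12+\epsilon_n)$. Thus $\rho\asymp\epsilon_n$ and $t\asymp n^{-\tau}$.

*The fit $\eta^k$ forces a narrow strip.* Consider a node that contains $x$, has width $y\ge y_0:=n^{-0.6\nu}$ in coordinate $k$, and has full width in the other coordinates. It contains order $sy$ points, which exceeds $\ell$ by a power of $n$. By (A.2) and the first bound in Lemma A.2, the signal average in any admissible child differs from its population average by an amount that is $\prec(sy)^{-1/2}$.

For a cut in another coordinate, the two population averages coincide, so $|Z_L|\prec1$. In coordinate $k$, we have $g'\ge y^{-3/4}/4$ across the node, so the population averages differ by at least $cty^{1/4}$. The corresponding criterion has leading term at least
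$$
ct\sqrt s\,y^{3/4}\ge cn^{(1-a)/2-\tau-0.45\nu},
$$
which diverges polynomially by (D.1).

With overwhelming probability, the tree therefore cuts coordinate $k$ until the width falls below $y_0$. The first such strip has width at least $cy_0$ and contains estimation points. All the tree's weight then lies in $\{|u_k-\frac12|\le y_0\}$.

*The $d$ forests are asymptotically independent.* For the deterministic fit $\eta^k$, the feasible forest is its own reference forest. Thus $\mathcal D=0$, $\delta=0$ and $H=0$, while $\sqrt N\,t$ is polynomially small. Proposition C.2 represents its studentized statistic as $U_k+o_P(1)$, where
$$
U_k=-\sigma_{n,k}^{-1}\sum_jK_k(X_j)e_j .
$$
Two different strips intersect in a set of probability at most $4y_0^2$. Since $K_k(X)\prec1/N$ and $\sigma_{n,k}^2=n^{o(1)}/N$,
$$
|\operatorname{Cov}(U_k,U_l)|\lesssim(n/N)\,y_0^2\asymp n^{-0.2\nu}\qquad(k\ne l).
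$$
By Lyapunov's theorem, $(U_1,\dots,U_d)$ converges to a vector of independent standard normals.

*Part (ii).* Let the learner return $\eta^{\hat k}$, where $\hat k$ maximizes $|U_k|$. Deleted fits use the same rule with the deleted summands omitted. All fits lie uniformly within $O(\epsilon_n)$ of the truth, so we may take $\delta\asymp\epsilon_n$. The absolute studentized statistic is $\max_k|U_k|+o_P(1)$, and coverage tends to $(1-\xi)^d$. The choice $(a,\nu,\tau)=(0.01,0.96,0.05)$ satisfies (D.1) and gives $\sqrt N\epsilon_n\asymp n^{-0.005}$.

*Part (i).* Assign two folds by independent fair labels. For fixed $k$, score fold 1 with $\eta_0$ and fold 2 with $\eta^k$. After appending the label to each observation, these are i.i.d. scores whose conditional mean is half the preceding one. The same argument applies, and
$$
U_k=(U_{k,1}+U_{k,2})/\sqrt2,
$$
where the $2d$ normalized fold sums converge to independent standard normals.

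Let the fit trained on fold 2 return $\eta_0$. Let the fit trained on fold 1 return $\eta^{\hat k}$, where $\hat k$ maximizes $|U_{k,1}|$. For independent standard normals $G_0,\dots,G_d$, the limiting coverage is
$$
\mathbb P\Big(\big|G_0+\max_{1\le k\le d}|G_k|\,\big|\le\sqrt2\,z_{1-\xi/2}\Big).
$$
The function $y\mapsto\mathbb P(|G_0+y|\le\sqrt2z_{1-\xi/2})$ decreases strictly to zero on $[0,\infty)$. The displayed probability equals $1-\xi$ when $d=1$. It is therefore smaller for $d\ge2$ and tends to zero as $d$ grows.

Finally, take $a=\nu/100$ and $\tau=(1-\nu)/2+\nu/100$. For small $\nu$ these satisfy (D.1), with $\sqrt N\,t\asymp n^{-\nu/100}$ and $\sqrt s\,t\asymp n^{0.485\nu}$. Choosing $0.485\nu\le\gamma$ completes the proof. ∎
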